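# Kernel-dependent pointwise rates for cross-validated $k$NN estimation in functional single-index regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional single-index model, the $k$-Nearest Neighbours ($k$NN) estimator attains the one-dimensional rate at a fixed curve when cross-validation searches only among values of $k$ of the optimal order. We study wide search ranges, with sub-Gaussian errors. Suppose that the direction is known, the index is uniform, $k$ runs up to $n/4$, and the link is $\beta$-Hölder ($1/2\le\beta\le1$) and supported in the middle half of the design interval. Then the worst-case rate is $n^{-a+o(1)}$, where
$$a=\frac{\beta}{2\beta+1}\cdot\frac{2\beta+\gamma}{2\beta+1+\gamma}.$$
Here $\gamma$ is the smallest root in $(0,1)$ of $\mathbb E|V-V'|^{-\gamma}=2\,\mathbb E|V|^{-\gamma}$, for independent draws $V,V'$ from the kernel, and $\gamma=1$ if there is no root. The exponent at $\gamma=0$ is guaranteed for all index densities bounded above and below on an interval, even when the direction is cross-validated among sufficiently accurate candidates. No larger exponent holds for all kernels. The plain $k$NN average has $\gamma=1$, but we construct one such density on which it is polynomially slower than on the uniform design.

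## 1 Introduction

The Functional Single-Index Model (FSIM) relates a scalar response to a variable $X$ in a separable Hilbert space through
$$Y=r(\langle\theta_0,X\rangle)+\varepsilon. \tag{1}$$
Its appeal is that $r$ can be estimated at one-dimensional rates. Building on Ait-Saïdi et al. (2008) and Kara et al. (2017), Novo, Aneiros and Vieu (2019) studied a $k$NN estimator whose direction and number of neighbours $k\in[k_1,k_2]$ are chosen by cross-validation. For a $\beta$-Hölder link, their Corollary 4.1(b) bounds the error at a fixed curve, almost completely (a.co.), by
$$O\big((k_2/n)^\beta\big)+O_{a.co.}\big(\sqrt{\log n/k_1}\big). \tag{2}$$
This gives the optimal exponent $\beta/(2\beta+1)$ if both ends of the range are tuned to $\beta$. Their Section 5 recommends instead a range reaching most of the sample, and for such a range (2) gives no convergence. We ask how far (2) can be improved.

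The theory of cross-validation is mainly concerned with averaged squared error; see Härdle and Marron (1985) for kernel estimators, and Li (1984) and Azadkia (2019) for $k$NN. It is also known that global and local accuracy can conflict (Cai, Low and Zhao 2007). The closest lower bound we know is Theorem 5 of Castillo and Ročková (2021), on the supremum-norm behaviour of sieve priors. The exponent $\beta/(2\beta+2)$, and the idea of a narrow feature that a global choice of resolution overlooks, appear there and are not claimed as new.

We show that this exponent is not the general answer. Oscillations of the link far from the target can push cross-validation towards still larger values of $k$, by a power of $n$ that depends on the kernel and on the design. The effect resembles that of correlated errors (Hart 1991), although our errors are independent. For a uniform index we find the exact exponent of every kernel of bounded variation supported in $[0,1]$. For Lipschitz links and kernels in the class of Novo et al., these exponents have maximum $1/4$ and infimum $2/9$, against the optimal $1/3$.

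Section 2 defines the estimator and Section 3 states the results with their assumptions. Sections 4 and 5 discuss consequences and open questions. All proofs are in the Appendix.

## 2 The model and the statistics

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ from (1). Put $d_\theta(x,x')=|\langle\theta,x-x'\rangle|$, and let $H_{k,x,\theta}$ be the $k$th smallest of the numbers $d_\theta(X_i,x)$. The $k$NN statistic is
$$\hat r_{k,\theta}(x)=\frac{\sum_iY_i\,K\big(d_\theta(X_i,x)/H_{k,x,\theta}\big)}{\sum_iK\big(d_\theta(X_i,x)/H_{k,x,\theta}\big)},$$
with $0/0=0$. Let $\hat r^{(-j)}_{k,\theta}$ be its version without observation $j$. Given a finite set of directions $\Theta_n$, let $(\hat k,\hat\theta)$ be any minimiser of
$$CV(k,\theta)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r^{(-j)}_{k,\theta}(X_j)\big)^2,\qquad k_1\le k\le k_2,\quad\theta\in\Theta_n.$$
For a fixed curve $x$, we study
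$$\Delta_n=\big|\hat r_{\hat k,\hat\theta}(x)-r(\langle\theta_0,x\rangle)\big|.$$

## 3 Asymptotic results

### 3.1 General notation and assumptions

Let $k_*=\lceil n^{2\beta/(2\beta+1)}\rceil$ and $h_*=k_*/n$. The following conditions hold throughout.

***About the model.*** The error $\varepsilon$ is independent of $X$, centred and sub-Gaussian, with variance $\sigma^2>0$. For some $\beta\in(0,1]$,
$$|r(u)-r(v)|\le|u-v|^\beta\qquad(u,v\in\mathbb R). \tag{3}$$

***About the kernel.*** The function $K:[0,\infty)\to[0,\infty)$ has bounded variation, vanishes on $(1,\infty)$ and has positive integral.

***About the range.*** We have $k_1/\log n\to\infty$ and $k_1\le k_*\le k_2\le n-1$.

For $0\le\gamma\le1$, put
$$a(\gamma)=\frac{\beta(2\beta+\gamma)}{(2\beta+1)(2\beta+1+\gamma)},\qquad t_\gamma=h_*^{\frac{2\beta+\gamma}{2\beta+1+\gamma}},\qquad R_n(\gamma)=\min\{k_2/n,\,t_\gamma\}^\beta.$$
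The exponent increases from $a(0)=2\beta^2/(2\beta+1)^2$ to $a(1)=\beta/(2\beta+2)$. We call the range *wide* if $k_2\ge nt_0$. In that case $R_n(\gamma)$ has order $n^{-a(\gamma)}$.

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $K(|\cdot|)$, and let $V,V'$ be independent with density $\kappa$. Define $\gamma_K$ as the smallest root in $(0,1)$ of
$$\mathbb E|V-V'|^{-\gamma}=2\,\mathbb E|V|^{-\gamma}, \tag{4}$$
and put $\gamma_K=1$ if there is none. The left side is the smaller one near $\gamma=0$, so $\gamma_K>0$.

### 3.2 The case of a known direction

#### 3.2.1 Assumptions

Here $\Theta_n=\{\theta_0\}$, $\langle\theta_0,x\rangle=0$, and $U=\langle\theta_0,X\rangle$ takes values in $[-1,1]$. We assume that
$$1/2\le\beta\le1\qquad\text{and}\qquad k_2\ge n^\eta k_*\ \text{ for some }\eta>0. \tag{5}$$
Let $\mathcal R$ be the set of links that satisfy (3) and vanish outside $[-1/2,1/2]$.

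#### 3.2.2 Main results

**Theorem 3.1.** *Assume (5), and let $U$ be uniform on $[-1,1]$.*

*(a) If $k_2\le n/4$, then for every $\gamma\in(0,\gamma_K)$ there is $C$ such that*
$$\sup_{r\in\mathcal R}\mathbb P\big(\Delta_n>CR_n(\gamma)\big)=O(n^{-2}).$$

*(b) There are a fixed link $r\in\mathcal R$ and a constant $q$ such that*
$$\limsup_{n\to\infty}\mathbb P\big(\Delta_n\ge R_n(\gamma_K)(\log n)^{-q}\big)=1.$$

Thus, for a wide range with $k_2\le n/4$, the worst-case exponent on $\mathcal R$ is exactly $a(\gamma_K)$. Part (b) allows any $k_2\le n-1$ satisfying (5).

**Proposition 3.2.**

*(a) If $K$ is nonincreasing on $(0,\infty)$, then $\gamma_K=1$.*

*(b) If $\int\kappa^2>2\kappa(0+)$, then $\gamma_K<1$.*

*(c) There are kernels with arbitrarily small $\gamma_K$ that satisfy the condition $c\,1_{(0,1/2)}\le K\le C\,1_{(0,1/2)}$ of Novo et al. for some $c,C>0$.*

The inequality in (b) is the reverse of a condition used by Stone (1984) for cross-validated density estimation.

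A monotone kernel does not secure the exponent $a(1)$ on other designs. The next result concerns the plain average of the $k$ nearest responses.

**Theorem 3.3.** *Assume (5), and let $K=1_{[0,1]}$. There are $\gamma<1$, a constant $q$, a fixed density for $U$ bounded above and away from zero on $[-1,1]$, and a fixed link $r\in\mathcal R$, such that*
$$\limsup_{n\to\infty}\mathbb P\big(\Delta_n\ge R_n(\gamma)(\log n)^{-q}\big)=1.$$

**Remark 3.4.** The density in Theorem 3.3 is constant near the target, so no local small-ball condition can exclude it. It is discontinuous elsewhere. We have not optimised the construction, and the gap $1-\gamma$ that our proof guarantees is small.

### 3.3 The case of an unknown direction

#### 3.3.1 Additional assumptions

***About the directions.*** For some constants $\alpha,C_1$ and a sequence $\delta_n$,
$$\operatorname{card}\Theta_n\le n^\alpha,\qquad\max_{\theta\in\Theta_n}\|\theta-\theta_0\|\le\delta_n,\qquad\min_{\theta\in\Theta_n}\|\theta-\theta_0\|\le C_1h_*. \tag{6}$$

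***About the explanatory variable.*** We have $\|X\|\le C_1$. For each $\theta\in\Theta_n$, the variable $\langle\theta,X\rangle$ has a density $f_\theta$ supported on a compact interval $I_\theta$, and
$$\langle\theta,x\rangle\in I_\theta,\qquad 0<C_2\le f_\theta\le C_3\ \text{ on }I_\theta. \tag{7}$$

Conditions (3) and (7) are global, and so stronger than their local counterparts in Novo et al. For an infinite-dimensional example, let $\|\theta_0\|=1$, $\delta_n\le1/4$, $x=0$ and $X=U\theta_0+(1-U^2)Z$. Here $U$ is uniform on $[-1,1]$, and $Z$ is independent of $U$, orthogonal to $\theta_0$ and of norm at most one.

#### 3.3.2 The result

**Theorem 3.5.** *For every $\beta\in(0,1]$, under (6) and (7),*
$$\Delta_n=O_{a.co.}\Big(\delta_n^\beta+R_n(0)+\sqrt{\log n/k_*}\Big).$$

**Corollary 3.6.** *If in addition the range is wide and $\delta_n=O(t_0)$, then*
$$\Delta_n=O_{a.co.}\big(n^{-2\beta^2/(2\beta+1)^2}\big).$$
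*For $\beta\ge1/2$, every larger exponent fails, even in probability, for some fixed link and some kernel as in Proposition 3.2(c), with a known direction and a uniform index.*

## 4 Practical issues

***The set of values for $k$.*** Under our assumptions a small $k_1$ is harmless, since Theorem 3.5 replaces it by $k_*$ in (2). The upper end matters. By Theorem 3.1, the term $(k_2/n)^\beta$ is sharp up to logarithms until $k_2/n$ reaches $t_{\gamma_K}$. The worst-case exponent then stays constant up to $k_2=n/4$.

***The kernel.*** The shape of a nonnegative kernel usually affects only constants, but here it affects the exponent. Proposition 3.2(b) covers every admissible kernel with $K(0+)=0$. Kernels of this shape have been recommended for cross-validation under correlated errors (De Brabanter et al. 2011).

***The selector.*** In all our examples, a suitable deterministic $k$ in the range attains the exponent $\beta/(2\beta+1)$. The loss therefore comes from choosing $k$ by a global criterion. Local rules such as that of Kpotufe (2011) are designed for pointwise accuracy. Our statements are asymptotic and worst-case, and do not contradict the prediction results of Novo et al.

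## 5 Some open questions

We do not obtain the exact exponent for $\beta<1/2$. The restriction enters through Lemma A.3. We also leave open the factor $n^{o(1)}$ between the two parts of Theorem 3.1. Finally, for the plain $k$NN average and $\beta\ge1/2$, our results place the worst exponent over densities bounded above and below in $[a(0),a(1))$, but do not identify it.

## A Appendix: Proofs

Put $\ell=\log n$, $\tau=\sqrt{\ell/n}$ and $h=k/n$. The symbols $\lesssim$ and $\asymp$ hide constants, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. In Section A.1, constants are uniform over links satisfying (3) and over densities with given bounds.

Note that $1/k_*\asymp h_*^{2\beta}$ and $\tau\lesssim h_*^\beta$. Also $\tau h_*^\beta\asymp\ell^{1/2}h_*^{2\beta+1/2}$ and $t_\gamma^{2\beta+1}\ge t_1^{2\beta+1}=h_*^{2\beta+1/(2\beta+2)}$. Hence, for every fixed $q$ and $\gamma\in[0,1]$,
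$$\tau h_*^\beta=o\big(t_\gamma^{2\beta+1}\ell^{-q}\big). \tag{8}$$

### A.1 Some auxiliary results

We use Bernstein's inequality, the sub-Gaussian tail bound, and the Hanson–Wright inequality (Rudelson and Vershynin 2013). The last two give the following. For a fixed vector $z$, matrix $Q$ and constant $D$, with probability $1-O(n^{-D})$ the vector $\boldsymbol\varepsilon$ of errors satisfies
$$|z^\top\boldsymbol\varepsilon|\lesssim|z|\sqrt\ell,\qquad|\boldsymbol\varepsilon^\top Q\boldsymbol\varepsilon-\sigma^2\operatorname{tr}Q|\lesssim\|Q\|_F\sqrt\ell+\|Q\|_{op}\,\ell. \tag{9}$$
The use of (9) for $k$NN cross-validation follows Azadkia (2019).

The first two lemmas assume (6) and (7). If $\Theta_n=\{\theta_0\}$, boundedness of $X$ is not needed. For given $(k,\theta)$, let $w=(w_i)$ be the weights of the estimator at $x$. Let $W$ be the matrix whose $j$th row $W_j$ holds the leave-one-out weights at $X_j$. Let $P_\theta$ be the law of $\langle\theta,X\rangle$, and $N_\theta(E)$ the number of projected sample points in $E$.

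**Lemma A.1.** *W.h.p., for all $\theta\in\Theta_n$ and all intervals $E$,*
$$|N_\theta(E)-nP_\theta(E)|\lesssim\sqrt{nP_\theta(E)\ell}+\ell. \tag{10}$$
*On this event, for all $(k,\theta)$, the bandwidths used in $w$ and $W$ are $\asymp h$, and the denominators are $\asymp k$. Moreover $\|W\|_{op}\lesssim1$ and $\|W\|_F^2\asymp n/k$.*

*Proof.* Apply Bernstein's inequality and a union bound to the intervals whose ends are quantiles of orders $i/n$. Sandwiching gives (10).

A window of bandwidth $H$ contains $k+O(1)$ points, and at least one of its halves lies in $I_\theta$. So (7) and (10) give $H\asymp h$. Having bounded variation and positive integral, $K$ is bounded away from zero on some subinterval of $(0,1)$. The corresponding part of that half contains $\gtrsim k$ points, which gives the order of the denominator.

Thus the entries of $W$ are $O(1/k)$, and every row and column has $O(k)$ nonzero entries. Rows sum to one. The norm bounds follow. ∎

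Write $\mathbf r=(r(\langle\theta_0,X_i\rangle))_i$, $b=(I-W)\mathbf r$, $\|b\|_n^2=|b|^2/n$ and $v=\sigma^2\|W\|_F^2/n\asymp1/k$.

**Lemma A.2.** *W.h.p., for all $(k,\theta)$,*
$$CV(k,\theta)-\|\boldsymbol\varepsilon\|_n^2=\|b\|_n^2+v+O\big(\tau\|b\|_n+\tau k^{-1/2}+\tau^2\big). \tag{11}$$
*At $(\hat k,\hat\theta)$, w.h.p.,*
$$\|b\|_n^2+1/\hat k\lesssim h_*^{2\beta},\qquad|w^\top\boldsymbol\varepsilon|\lesssim\sqrt{\ell/k_*}. \tag{12}$$

*Proof.* The left side of (11) equals
$$\|b\|_n^2+2n^{-1}b^\top(I-W)\boldsymbol\varepsilon+n^{-1}\boldsymbol\varepsilon^\top Q\boldsymbol\varepsilon,\qquad Q=W^\top W-W-W^\top.$$
Since $W$ has zero diagonal, $\operatorname{tr}Q=\|W\|_F^2$. Also $\|Q\|_F^2\lesssim n/k$ and $\|Q\|_{op}\lesssim1$. Conditionally on the design, (9) and a union bound give (11), as well as $|w^\top\boldsymbol\varepsilon|\lesssim\sqrt{\ell/k}$ for all $(k,\theta)$.

At $k_*$ and the candidate nearest to $\theta_0$, every coordinate of $b$ is $O(h_*^\beta)$. Comparing the minimiser with this pair in (11) gives (12). ∎

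We next define a population version of the smoother. Let $P$ be a measure with a density bounded above and away from zero on an interval, possibly the whole line. For $u$ in that interval, choose $\rho=\rho_h(u)$ with $P([u-\rho,u+\rho])=h$, and put
$$T_hg(u)=\frac{\int K(|y-u|/\rho)\,g(y)\,dP(y)}{\int K(|y-u|/\rho)\,dP(y)},\qquad B_g(h)=\int(g-T_hg)^2\,dP.$$
Both $\rho_h(u)$ and the denominator are $\asymp h$, and $\rho_h(u)$ is Lipschitz in $h$. Bounded variation gives $\int|K(|y|/\rho)-K(|y|/\rho')|\,dy\lesssim|\rho-\rho'|$. Hence, for $h'\asymp h$,
$$|T_hg(u)-T_{h'}g(u)|\lesssim\frac{|h-h'|}{h}\sup_{|y-u|\le Ch}|g(y)-g(u)|. \tag{13}$$

**Lemma A.3.** *Let $\Theta_n=\{\theta_0\}$, $P=P_{\theta_0}$ and $\beta\ge1/2$, and assume (7). There are $c_0,C_0>0$ such that, w.h.p., for all $k\in[k_1,k_2]$,*
$$\frac{c_0}k-e_k\le CV(k,\theta_0)-\|\boldsymbol\varepsilon\|_n^2-B_r(h)\le\frac{C_0}k+e_k, \tag{14}$$
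*where $e_k=C_0\big(\tau B_r(h)^{1/2}+\tau^2\big)$. Moreover $w^\top\mathbf r=T_hr(\langle\theta_0,x\rangle)+O(\tau)$.*

*Proof.* Write $U_i=\langle\theta_0,X_i\rangle$. W.h.p., for all $k$, $u$ and intervals $E\subset[u-Ch,u+Ch]$,
$$\Big|\sum_{U_i\in E}\big(r(U_i)-r(u)\big)-n\int_E\big(r-r(u)\big)\,dP\Big|\lesssim h^\beta\sqrt{k\ell}.$$
Indeed, Bernstein's inequality gives this for the quantile intervals of Lemma A.1, with $u$ at the left end. By (10), rounding the ends costs $O(h^\beta\ell)$, and moving $u$ costs $O(h^\beta\sqrt{k\ell})$.

A function of bounded variation is a difference of bounded monotone functions, whose level sets are intervals. So the last bound and (10) persist when $1_E$ is replaced by $K(|\cdot-u|/H)$, for any $H\asymp h$.

Take $u=U_j$ or $u=\langle\theta_0,x\rangle$, with its bandwidth $H$. The noiseless fit at $u$ is then $T_{h'}r(u)+O(h^\beta\sqrt{\ell/k})$, where
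$$h'=P([u-H,u+H])=h\big(1+O(\sqrt{\ell/k})\big).$$
By (13) we may replace $h'$ by $h$. Since $\beta\ge1/2$, the error is $O(\tau)$. This proves the last assertion and gives $b_j=(r-T_hr)(U_j)+O(\tau)$.

Bernstein's inequality and a union bound over $k$ give, w.h.p.,
$$n^{-1}\sum_j(r-T_hr)^2(U_j)=B_r(h)+O\big(\tau B_r(h)^{1/2}+\tau^2\big).$$
Therefore $\|b\|_n^2$ has the same expansion. Insert it in (11), and absorb the term $O(\tau k^{-1/2})$ into $v/2+O(\tau^2)$. ∎

Finally, let $\varphi(s)=\mathbb E\cos(sV)$ and $\psi=(1-\varphi)^2-1$. Since $\kappa$ is a compactly supported density of bounded variation,
$$1-\varphi(s)\asymp\min(s^2,1),\qquad|\varphi(s)|+|\psi(s)|\lesssim(1+s)^{-1}\qquad(s>0). \tag{15}$$
For $0<\gamma<1$, the integrals $\int_0^L\cos(sy)s^{\gamma-1}ds$ are $O(|y|^{-\gamma})$ uniformly in $L$, and tend to $\Gamma(\gamma)\cos(\pi\gamma/2)|y|^{-\gamma}$. Dominated convergence gives
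$$M_K(\gamma):=\int_0^\infty\psi(s)s^{\gamma-1}ds=\Gamma(\gamma)\cos\frac{\pi\gamma}2\,\Big(\mathbb E|V-V'|^{-\gamma}-2\,\mathbb E|V|^{-\gamma}\Big). \tag{16}$$
So the roots of (4) are the zeros of $M_K$. We have $M_K<0$ on $(0,\gamma_K)$ and $M_K(0+)=-\infty$.

### A.2 Proof of Theorem 3.1(a)

The function $B_r$ need not be monotone. We therefore compare the selected bandwidth with a random smaller one, whose law is supplied by the next lemma.

**Lemma A.4.** *For $0<\gamma<\gamma_K$, there are $c>0$ and a probability measure $\nu$ on $(0,1]$, with density $O(s^{\gamma-1})$, such that*
$$\int\psi(\omega s)\,d\nu(s)\le-c(1+\omega)^{-\gamma}\qquad(\omega>0).$$

*Proof.* Write $\psi(e^y)=-1_{\{y<0\}}+\psi_1(y)$. By (15), $|\psi_1(y)|\lesssim e^{-|y|}$. For some $c_1>0$ and all $\xi\in(0,\gamma]$,
$$M_K(\xi)=-\frac1\xi+\int\psi_1(y)e^{\xi y}dy\le-2c_1.$$
For $\epsilon>0$, put
$$\Phi(z)=\gamma\int_0^z(1-e^{-\epsilon y})\,dy,\qquad G(u)=\int_0^\infty\psi(e^{u-z})e^{-\Phi(z)}dz.$$
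For $u\ge0$,
$$e^{\Phi(u)}G(u)=-\int_0^\infty e^{\Phi(u)-\Phi(u+y)}dy+\int_{-\infty}^u\psi_1(y)e^{\Phi(u)-\Phi(u-y)}dy. \tag{17}$$
The last integrand is $O(e^{-(1-\gamma)|y|})$, uniformly in $\epsilon$ and $u$.

We claim that, for small $\epsilon$, (17) is at most $-c_1$ for all $u\ge0$. Otherwise, take a sequence of counterexamples with $\epsilon\to0$ and $\Phi'(u)\to\xi\in[0,\gamma]$. Since $0\le\Phi''\le\epsilon$, the increments of $\Phi$ around $u$ converge to those of a line of slope $\xi$.

- If $\xi=0$, the first term of (17) tends to $-\infty$ by Fatou's lemma, and the second stays bounded.
- If $\xi>0$, then $u\to\infty$, because $\Phi'(u)\le\epsilon u$. Fatou's lemma and dominated convergence bound the upper limit of (17) by $M_K(\xi)\le-2c_1$.

Both cases are contradictions. Hence $G(u)\le-c_1e^{-\Phi(u)}\le-c_1e^{-\gamma u}$ for $u\ge0$.

For $u<0$, we have $G(u)\le-\int_0^\infty e^{-\Phi}+\int|\psi_1|\le-1$ if $\epsilon$ is small. Fix such an $\epsilon$. Let $\nu$ be the law of $e^{-Z}$, where $Z$ has density proportional to $e^{-\Phi}$ on $[0,\infty)$. The density bound follows from $\Phi(z)\ge\gamma z-\gamma/\epsilon$. ∎

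We now prove the theorem, on the events of Section A.1. Let $\kappa_h=h^{-1}\kappa(\cdot/h)$. For $r\in\mathcal R$ and $h\le1/4$, we have $T_hr=\kappa_h*r$, because $\rho_h(u)=h$ for $|u|\le1-h$ and both sides vanish elsewhere. By Plancherel's identity,
$$B_r(h)=\int_0^\infty\big(1-\varphi(\omega h)\big)^2d\mu(\omega),\qquad d\mu(\omega)=\frac1{2\pi}\Big|\int r(u)e^{i\omega u}du\Big|^2d\omega.$$

Put $\hat h=\hat k/n$, $t=t_\gamma$ and $e=r-\kappa_{\hat h}*r$. By (5), (12) and Lemma A.3, it suffices to show that $|e(0)|\lesssim R_n(\gamma)$. Since $|e(0)|\le\hat h^\beta\le(k_2/n)^\beta$, we need only prove $|e(0)|\lesssim t^\beta$ when $\hat h\ge A_2t$, for a large constant $A_2$.

*Step 1: a consequence of minimising $CV$.* Comparing $\hat k$ with $k_*$ in (14) gives $B_r(\hat h)\lesssim h_*^{2\beta}$. By (15), $B_r(h)\lesssim B_r(\hat h)$ for all $h\le\hat h$. For real $h\in[h_*,\hat h]$, compare $\hat k$ with $\lceil nh\rceil$ in (14). By (13), the rounding costs $O(1/(nh))$. Thus
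$$B_r(\hat h)-B_r(h)\lesssim h_*^{2\beta}\min(1,h_*/h)+\tau h_*^\beta.$$
This also holds for $h<h_*$, by the bound on $B_r(\hat h)$. Put $h=ts$, integrate against $\nu$ and use (8):
$$B_r(\hat h)-\int B_r(ts)\,d\nu(s)\lesssim h_*^{2\beta}(h_*/t)^\gamma=t^{2\beta+1}. \tag{18}$$

*Step 2: a lower bound for the same difference.* The left side of (18) is $\int D\,d\mu$, where $D(\omega)=\psi(\omega\hat h)-\int\psi(\omega ts)\,d\nu(s)$. We claim that
$$D(\omega)\gtrsim\big(1-\varphi(\omega\hat h)\big)^2(1+\omega t)^{-\gamma}. \tag{19}$$
If $\omega\hat h\ge A_1$, then
$$|\psi(\omega\hat h)|\lesssim(\omega\hat h)^{-1}\le(A_1^{-1}+A_2^{-1})(1+\omega t)^{-1}.$$
So Lemma A.4 gives (19) when $A_1$ and $A_2$ are large. If $\omega\hat h<A_1$, then (15) gives
$$D(\omega)\ge\big(1-\varphi(\omega\hat h)\big)^2-C(\omega t)^4,\qquad\big(1-\varphi(\omega\hat h)\big)^2\ge c(A_1)(\omega\hat h)^4.$$
Increasing $A_2$ gives (19) in this case too.

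*Step 3: conclusion.* Since $\varphi(\omega t)^2\lesssim(1+\omega t)^{-\gamma}$, (18) and (19) imply $\|\kappa_t*e\|_2^2\lesssim t^{2\beta+1}$. The function $\kappa_t*e$ is $\beta$-Hölder with constant $2$. Hence
$$|\kappa_t*e(0)|^{2+1/\beta}\lesssim\|\kappa_t*e\|_2^2\lesssim t^{2\beta+1},$$
that is, $|\kappa_t*e(0)|\lesssim t^\beta$. Finally, $|e(0)-\kappa_t*e(0)|\le2t^\beta$. ∎

### A.3 A construction for the lower bounds

A *pattern* is a pair of 1-periodic functions: a positive step function $f_0$ with $\int_0^1f_0=1$, and a smooth $g_0\ne0$ with $\int_0^1g_0f_0=0$. Let $T^0_s$ be the smoother for the measure $f_0(u)\,du/2$ on $\mathbb R$. Put
$$\Psi(s)=\int_0^1\big[(g_0-T^0_sg_0)^2-g_0^2\big]f_0,\qquad M(\gamma)=\int_0^\infty\Psi(s)s^{\gamma-1}ds.$$
The function $g_0f_0$ has a bounded primitive, so integration by parts gives $\|T^0_sg_0\|_\infty\lesssim1/s$. Together with (13), this yields
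$$|\Psi(s)|\lesssim\min(1,1/s),\qquad|\Psi(se^y)-\Psi(s)|\lesssim\min(|y|,1/s)\quad(|y|\le1). \tag{20}$$
Thus $M$ is analytic on $(0,1)$. Since $\Psi(0+)<0$, we have $M(0+)=-\infty$, and every zero of $M$ has finite order.

A zero of $M$ lets us combine copies of the pattern at many scales so that the criterion prefers a large bandwidth to all much smaller ones. Below, densities on $[-1,1]$ take values in $[\min f_0/2,\max f_0/2]$, and $c_0,C_0$ are the corresponding constants in (14).

**Lemma A.5.** *Assume (5). Suppose that either $\gamma\in(0,1)$ and $M(\gamma)=0$, or $\gamma=1$. There is $q_0>0$ with the following property. Put*
$$t=t_\gamma\ell^{-q_0},\qquad k_0=\min(k_2,\lfloor nt\rfloor),\qquad h_0=k_0/n.$$
*For any fixed nondegenerate closed interval $J\subset[1/4,1/2]$ and large $n$, there are a step function $f$ on $J$ with mean $1/2$ and a smooth $g$ supported in $J$ such that:*

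*(i) $\|g\|_\infty\le h_*^\beta$, and the $\beta$-Hölder constant of $g$ tends to zero;*

*(ii) for every density equal to $f$ on $J$ and all $0<h\le h_0/\ell$,*
$$B_g(h)-B_g(h_0)+\frac{c_0}{nh}-\frac{C_0}{nh_0}\ge\ell\,t^{2\beta+1}. \tag{21}$$

*Proof.* Both $h_0/h_*$ and $1/t$ exceed a positive power of $n$. If $\gamma=1$, take $g=0$, $f=1/2$ and $q_0=1$. The left side of (21) is then $\gtrsim\ell/(nt)$, and $nt^{2\beta+2}\to0$.

Now let $\gamma<1$ be a zero of order $d$, and let $\varsigma$ be the sign of $M^{(d)}(\gamma)$. Put
$$A=\frac{d+1}{1-\gamma},\qquad\zeta=h_*^{2\beta+\gamma}\ell^{-A-d-3},\qquad q_0=\frac{A+d+4}{2\beta+1+\gamma}.$$
Then $\zeta t^{-\gamma}=\ell\,t^{2\beta+1}$.

*Step 1: weights for the scales.* Let $\lambda(m)=m^{-\gamma}\{2\ell^d+\varsigma(-\log m)^d\}$, which is positive on $[1/n,1]$. Substitute $s=h/m$ and expand $(\log s-\log h)^d$. Since $M^{(j)}(\gamma)=0$ for $j<d$,
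$$\int_0^\infty\Psi(h/m)\,\lambda(m)\,\frac{dm}m=|M^{(d)}(\gamma)|\,h^{-\gamma}. \tag{22}$$

Fix a small $\iota>0$. Let $m_i=h_*\exp(in^{-\iota})$, and let $N$ be the first index with $m_N\ge n^\iota h_0$. Then $N\lesssim n^\iota\ell$. We take $\iota$ so small that
$$Nm_N\to0,\qquad N(h_*/t)^{2\beta}\to0. \tag{23}$$
Define
$$\lambda_i=\int_{m_i}^{m_{i+1}}\lambda(m)\frac{dm}m,\qquad F(h)=\sum_{i=0}^{N-1}\lambda_i\Psi(h/m_i).$$
For $h_*\ell^A\le h\le h_0$, (20) bounds the three differences between $F(h)$ and (22):

- the scales $m<h_*$ contribute $O(h^{-\gamma}\ell^{\,d-A(1-\gamma)})$;
- the scales $m>m_N$ contribute $O(h^{-\gamma}\ell^dn^{-\iota\gamma})$;
- discretisation contributes $O\big(h^{-\gamma}\ell^d\int_0^\infty\min(n^{-\iota},1/s)s^{\gamma-1}ds\big)=O(h^{-\gamma}\ell^dn^{-\iota(1-\gamma)})$.

Therefore, uniformly on that range,
$$F(h)=\big(|M^{(d)}(\gamma)|+o(1)\big)h^{-\gamma}. \tag{24}$$
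For every $h>0$ we also have $|F(h)|\lesssim\sum_i\lambda_i\lesssim\ell^dh_*^{-\gamma}$.

*Step 2: one block for each scale.* By (23), $J$ contains disjoint intervals $E_0,\dots,E_{N-1}$ with $|E_i|\asymp1/N$ and $|E_i|/m_i$ an integer. Let $u_i$ be the left end of $E_i$. On $E_i$ put
$$f(u)=\frac12f_0\Big(\frac{u-u_i}{m_i}\Big),\qquad g(u)=\Big(\frac{2\zeta\lambda_i}{|E_i|}\Big)^{1/2}g_0\Big(\frac{u-u_i}{m_i}\Big)\chi_i(u).$$
Here $\chi_i$ is a smooth cutoff supported in $E_i$, equal to one except within $h_*$ of its ends, with $|\chi_i'|\lesssim1/h_*$. Elsewhere on $J$ put $f=1/2$ and $g=0$.

Since $\lambda_i\lesssim n^{-\iota}\ell^dh_*^{-\gamma}$, we have $\|g\|_\infty\lesssim h_*^\beta/\ell$ and $\|g'\|_\infty\lesssim h_*^{\beta-1}/\ell$. This proves (i).

Let $h\le h_0$. Except within $O(h_0)$ of the ends of a block, $T_h$ acts on $E_i$ as the rescaled operator $T^0_{h/m_i}$, and $g-T_hg$ vanishes off the blocks. Hence
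$$B_g(h)-B_g(h_0)=\zeta\big(F(h)-F(h_0)\big)+O(Nh_0h_*^{2\beta}).$$
By (23), the remainder is $o(t^{2\beta+1})$.

*Step 3: proof of (21).* If $h_*\ell^A\le h\le h_0/\ell$, then (24) gives $\zeta(F(h)-F(h_0))\gtrsim\ell^\gamma\zeta h_0^{-\gamma}$. This dominates the other terms, because $\ell t^{2\beta+1}\le\zeta h_0^{-\gamma}$ and $1/(nh_0)=o(\zeta h_0^{-\gamma})$.

If $h<h_*\ell^A$, then $c_0/(nh)\gtrsim h_*^{2\beta}\ell^{-A}$, whereas $\zeta\|F\|_\infty\lesssim h_*^{2\beta}\ell^{-A-3}$. The remaining terms are at most $h_*^{2\beta}$ times a negative power of $n$. ∎

**Lemma A.6.** *Under the assumptions of Lemma A.5, there are a fixed density with values in $[\min f_0/2,\max f_0/2]$, a fixed $r\in\mathcal R$ and a constant $q$ such that*
$$\limsup_{n\to\infty}\mathbb P\big(\Delta_n\ge R_n(\gamma)\ell^{-q}\big)=1.$$

*Proof.* We choose sample sizes $n_1<n_2<\cdots$ inductively. At $n=n_j$, apply Lemma A.5 on $J_j=\frac14+[4^{-j}/2,\,4^{-j}]$. This defines the density on $J_j$ and a function $g_j$. Off these intervals the density is $1/2$.

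Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one near zero. At $n=n_j$, define the bump
$$p_j(u)=\ell^{-1}h_1^\beta\,\chi(u/h_1),\qquad h_1=h_0/\ell^2.$$
Its Hölder constant is $O(1/\ell)$, and $p_j(0)/h_*^\beta$ exceeds a positive power of $n$. Put $r=\sum_j(g_j+p_j)$. If each $n_j$ is large enough in terms of the earlier stages, then:

- $g_j+p_j$ has Hölder constant at most $2^{-j}$, and $p_j$ is supported in $[-1/8,1/8]$, so $r\in\mathcal R$;
- $\sum_{i>j}\|g_i+p_i\|_\infty\le1/n_j$;
- $\sum_i\|g_i\|_\infty\le p_1(0)/4$.

The further largeness conditions below also depend only on earlier stages.

*Step 1: cross-validation rejects small $k$.* Fix $n=n_j$ with $j\ge2$, and let $S=\sum_{i<j}(g_i+p_i)$. This function is smooth, constant near zero, and zero near $J_j$. For $h\le h_0$ and large $n_j$, the functions $S-T_hS$, $g_j-T_hg_j$ and $p_j-T_hp_j$ therefore have disjoint supports. So
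$$B_r(h)=B_S(h)+B_{g_j}(h)+B_{p_j}(h)+O(1/n).$$

The density has finitely many jumps near the support of $S$. The function $S-T_hS$ is $O(h)$ within $O(h)$ of these jumps. Elsewhere it is $O(h^2)$, by symmetry of the window. Thus $B_S(h)\le C_Sh^3\le C_St^{2\beta+1}$, where $C_S$ depends only on the earlier stages. Also $B_{p_j}(h)\lesssim h_0^{2\beta+1}\le t^{2\beta+1}$.

In particular $B_r(h)\lesssim h_*^{2\beta}$. By (8), the terms $e_k$ in (14) are $o(t^{2\beta+1})$ for $k\le k_0$. Now (14) and (21) give, w.h.p.,
$$CV(k,\theta_0)-CV(k_0,\theta_0)\ge(\ell-C_S-C)\,t^{2\beta+1}>0\qquad(k_1\le k\le k_0/\ell).$$
Hence $\hat k>k_0/\ell$.

*Step 2: the estimator misses the bump.* At $\hat k$,
$$r(0)-w^\top\mathbf r=\sum_i\Big[p_i(0)-\sum_lw_lp_i(U_l)\Big]-\sum_i\sum_lw_lg_i(U_l).$$
Every bracket is nonnegative. By Lemma A.1, the support of $p_j$ has total weight $O(nh_1/\hat k)=O(1/\ell)$. So the $j$th bracket is at least $p_j(0)/2$.

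If the bandwidth at $x$ is below $1/4$, the last double sum vanishes. Otherwise $\hat k\gtrsim n$, and the support of $p_1$ has weight at most $1/2$, provided $n_1$ is large. The first bracket is then at least $p_1(0)/2$, which exceeds the double sum.

In both cases $r(0)-w^\top\mathbf r\ge p_j(0)/2$. By (12), $|w^\top\boldsymbol\varepsilon|=o(p_j(0))$. Finally, $p_j(0)\gtrsim R_n(\gamma)\ell^{-q_0-3}$. ∎

### A.4 Proof of Theorem 3.1(b)

Take $f_0=1$ and $g_0(u)=\sqrt2\cos(2\pi u)$. Then $T_s^0g_0=\varphi(2\pi s)g_0$, so $\Psi(s)=\psi(2\pi s)$ and $M(\gamma)=(2\pi)^{-\gamma}M_K(\gamma)$. By (16), Lemma A.6 applies with $\gamma=\gamma_K$. The density it produces is uniform. ∎

### A.5 Proof of Theorem 3.3

It suffices to find a pattern with $M(\gamma)>0$ for some $\gamma<1$. Then $M$ has a zero in $(0,\gamma)$, and Lemma A.6 applies. We may use any period and any mass per period, since normalising them multiplies $M(\gamma)$ by a positive number. For $K=1_{[0,1]}$, the value $T^0_sg_0(u)$ is the mean of $g_0$ over the window of mass $s$ centred at $u$.

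Let $L\ge2$ be an integer, $\gamma=1-1/L$ and $\Lambda=2^{L+6}$. Define a $\Lambda$-periodic measure $P_0$ by spreading the following masses uniformly within the period $[-3\Lambda/4,\Lambda/4)$:

- mass $1$ on each of $D_+=[-3,-2]$ and $D_-=[2,3]$;
- mass $2^j$ on the unit interval $G_j$ centred at $-2^{j+4}$, for $j=1,\dots,L+1$;
- total mass $1$ on the rest of the period.

Let $g_0$ be smooth, $\Lambda$-periodic and zero off the translates of $D_\pm$. Choose it with $0\le\pm g_0\le2$ on $D_\pm$ and $\int_{D_\pm}g_0\,dP_0=\pm1$. We must show that
$$\int_0^\infty\int_{\text{period}}\big[(T^0_sg_0)^2-2g_0\,T^0_sg_0\big]\,dP_0\;s^{\gamma-1}ds>0. \tag{25}$$

*The square term.* Let $u\in G_j$ with $j\le L$. While the left end of the window crosses $G_{j+1}$, its right end stays in $[-3/2,3/2]$. The window then contains $D_+$ and misses $D_-$, so $T^0_sg_0(u)=1/s$. During this crossing, $s$ covers an interval of length at least $2^{j+1}$, and $s\le2^{j+2}$. Thus $G_j$ contributes at least
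$$2^j\cdot2^{j+1}\cdot2^{(j+2)(\gamma-3)}=2^{-j/L+2\gamma-5}\ge1/32.$$
The square term is therefore at least $L/32$.

*The cross term.* Let $u\in D_+\cup D_-$. Windows of radius at most $6$ have $s\le3$ and $|T^0_sg_0(u)|\le2$.

For a larger radius, $T^0_sg_0(u)=0$ unless an end of the window lies in a translate of $[-3,3]$. In that case the radius is within $6$ of $l\Lambda$ for some integer $l\ge1$, and the ends lie in $\pm l\Lambda+[-9,9]$. For each $l$, the corresponding values of $s$ have measure at most $6$ and satisfy $s\ge l2^L$. Also $|T^0_sg_0(u)|\le1/s$, because $g_0\,dP_0$ has a primitive with values in $[0,1]$. Hence
$$\int_0^\infty|T^0_sg_0(u)|s^{\gamma-1}ds\le\frac{2\cdot3^\gamma}{\gamma}+6\sum_{l\ge1}(l2^L)^{\gamma-2}\le12+6(L+1)2^{-L}\le18.$$

Since $\int_{\text{period}}|g_0|\,dP_0=2$, the left side of (25) is at least $L/32-72$. This is positive for $L=2400$. ∎

### A.6 Proof of Theorem 3.5

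Work at $(k,\theta)=(\hat k,\hat\theta)$, on the events of Lemmas A.1 and A.2. Put
$$t=t_0,\qquad z=\langle\theta,x\rangle,\qquad z_i=\langle\theta,X_i\rangle,\qquad e=r(\langle\theta_0,x\rangle)-w^\top\mathbf r.$$
By (3), (6) and the boundedness of $X$,
$$|\mathbf r_i-r(\langle\theta_0,x\rangle)|\lesssim(|z_i-z|+\delta_n)^\beta. \tag{26}$$
Hence $|e|\lesssim(h+\delta_n)^\beta\le(k_2/n+\delta_n)^\beta$. In view of (12), it remains to prove $|e|\lesssim(t+\delta_n)^\beta$ when $h\ge t+\delta_n$.

There are $\gtrsim nt$ indices $j$ with $|z_j-z|\le t$. Fix one, and let $H$ and $H_j$ be the bandwidths of $w$ and $W_j$. Ordered distances are 1-Lipschitz in the centre. By (10), consecutive distances from $z$ differ by $O(\ell/n)$. Thus $|H-H_j|\lesssim t$.

For every point in either window, the two kernel arguments $|z_i-z|/H$ and $|z_i-z_j|/H_j$ therefore differ by $O(t/h)$. Split the range of the first argument into intervals of length $t/h$. Each holds $O(nt)$ points, by (10). The variations of $K$ over their $O(t/h)$-enlargements have a bounded sum. So the two vectors of kernel values differ by $O(nt)$ in $\ell_1$-norm, including the omitted point $j$.

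After normalisation, $\|w-W_j\|_1\lesssim t/h$. Both vectors sum to one, so (26) gives
$$|(w-W_j)^\top\mathbf r|\lesssim(t/h)h^\beta\le t^\beta.$$
Using (26) once more, $|b_j|\ge|e|-C(t+\delta_n)^\beta$. Summing over these $j$ and applying (12),
$$t\,\big(|e|-C(t+\delta_n)^\beta\big)_+^2\lesssim\|b\|_n^2\lesssim h_*^{2\beta}=t^{2\beta+1}.$$
This gives $|e|\lesssim(t+\delta_n)^\beta$. ∎

### A.7 Proofs of Proposition 3.2 and Corollary 3.6

For (a), a centred interval has the largest $\kappa$-mass among intervals of its length. So $\mathbb P(|V-V'|\le y)\le\mathbb P(|V|\le y)$ for all $y$. Hence $\mathbb E|V-V'|^{-\gamma}\le\mathbb E|V|^{-\gamma}$, and (4) has no root.

For (b), multiply the two sides of (4) by $(1-\gamma)/2$ and let $\gamma\uparrow1$. The limits are $\int\kappa^2$ and $2\kappa(0+)$. So the difference of the two sides changes sign on $(0,1)$.

For (c), fix $\gamma\in(0,1)$ and take $K=1_{(0,1/2)}+\epsilon^{-2}1_{(1/2-\epsilon,1/2)}$. As $\epsilon\to0$,
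$$\mathbb E|V|^{-\gamma}\to2^\gamma,\qquad\mathbb E|V-V'|^{-\gamma}\ge\big(\tfrac12-o(1)\big)\epsilon^{-\gamma}.$$
Hence $\gamma_K<\gamma$ for small $\epsilon$.

The bound in Corollary 3.6 follows from Theorem 3.5. Given $a>a(0)$, part (c) supplies a kernel with $a(\gamma_K)<a$, and Theorem 3.1(b) supplies the link. ∎

## References

Ait-Saïdi, A., Ferraty, F., Kassa, R. and Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* 42, 475–494.

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13, 1–19.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* 49, 3482–3509. arXiv:1910.07635.

De Brabanter, K., De Brabanter, J., Suykens, J. A. K. and De Moor, B. (2011). Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.* 12, 1955–1976.

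Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B* 53, 173–187.

Kara, L.-Z., Laksaci, A., Rachdi, M. and Vieu, P. (2017). Data-driven $k$NN estimation in nonparametric functional data analysis. *J. Multivariate Anal.* 153, 176–188.

Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.* 24, 729–737.

Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* 12, 230–240.

Novo, S., Aneiros, G. and Vieu, P. (2019). Automatic and location-adaptive estimation in functional single-index regression. *J. Nonparametr. Stat.* 31, 364–392. arXiv:2401.14836.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

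Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.
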